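# The Sample Complexity of Conditional Independence Testing under a Lipschitz Score and a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based tests of conditional independence (CI) are analyzed under a Lipschitz score and a log-Sobolev inequality, together with a parametric model for the score. We remove the parametric model and determine how many samples any test needs. Let $X,Y,Z$ have dimensions $d_x,d_y,d_z$ with sum $D$. Assume that the joint law has a Lipschitz score and satisfies a log-Sobolev inequality, and that the laws of $X$ given $Z$ satisfy one as well. Fix the product of the constants (sufficiently large) and a total variation separation (sufficiently small). We prove that the logarithm of the minimax sample size equals

$$
k_*=\min\bigl\{\sqrt D,\;\; d_y,\;\; d_x+d_y^{1/2},\;\; d_x+d_z^{1/3}\bigr\}
$$

up to factors polylogarithmic in $D$, for all dimensions. For scalar $X$ and $Y$, quasi-polynomially many samples suffice. For scalar $X$ and $d_y=d_z=d$, the answer is $\exp(\widetilde\Theta(d^{1/3}))$. The latter lower bound holds at a single alternative, which the oracle conditional randomization test detects from a constant number of samples. The upper bound is attained by sliced score matching followed by a goodness-of-fit check. It concerns sample size only, and the test is not computationally efficient.

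## 1 Introduction

Conditional independence (CI) testing asks whether $X\perp\!\!\!\perp Y\mid Z$. Without assumptions, no valid test has power [26]. Under smoothness assumptions, the known minimax rates treat the dimension of $Z$ as fixed [23]. Generative models are meant to reach higher dimensions. One learns the law of $X$ given $Z$ and uses it in a conditional randomization test (CRT) [8].

Ren et al. [25] proposed a score-based method of this kind, SGMCIT. It combines sliced score matching, Langevin sampling and a goodness-of-fit stage. Their guarantee uses two analytic assumptions: the conditional score is Lipschitz, and the conditional law satisfies a log-Sobolev inequality (LSI). It also uses a correctly specified parametric model and lets the training size tend to infinity. The dependence on the dimension, which motivates the method, is therefore left open.

The two analytic assumptions are the standard ones under which Langevin *sampling* avoids the curse of dimensionality. We ask whether they do the same for *testing*. Imposed only on $X$ given $Z$, they say nothing about the dependence on $Z$, so we impose them on the joint law as well. We assume no parametric form, sparsity or low-dimensional structure.

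Write $n^*$ for the minimax sample size. For fixed, sufficiently large constants and a fixed, sufficiently small separation, we prove

$$
\frac{k_*}{\log (2k_*)}-O(1)\;\lesssim\;\log n^*\;\lesssim\;k_*\log^3 D,
\qquad
k_*=\min\bigl\{\sqrt D,\ d_y,\ d_x+d_y^{1/2},\ d_x+d_z^{1/3}\bigr\}.
\tag{1}
$$

A large conditioning set therefore costs little by itself, since $k_*\le d_y$. A large $Y$ is expensive when $Z$ is also large, even if $X$ is a scalar. Testing can then be far harder than learning the joint score at a fixed noise level, which takes only quasi-polynomially many samples.

**Contributions.**

- We determine the minimax exponent (1) for every triple of dimensions, up to logarithmic factors (Theorem 6).
- We construct a smooth log-Sobolev alternative in which a scalar $X$ is independent of $Z$ and visibly dependent on one coordinate of $Y$. No valid test detects it with fewer than $\exp(\widetilde\Omega(\min\{d_y^{1/2},d_z^{1/3}\}))$ samples (Theorem 4). This applies to every learned CRT, with or without a goodness-of-fit stage.
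- We show that Gaussian noise of variance about $1/k_*$ still allows CI to be decided within this class (Theorem 2). A bound on the cost of learning at that noise level (Theorem 1) then gives the matching test.

**Outline.** Sec. 2 reviews related work, and Sec. 3 fixes the setting. Sec. 4 describes the test. Sec. 5 states the theorems with proof sketches. Sec. 6 draws consequences for generative tests, and Sec. 7 concludes. Full proofs are in the Appendix.

## 2 Related Work

### 2.1 Score-Based Generative Models

Score matching [16] and its sliced form [27] estimate a score without normalizing constants. Lee, Lu and Tan [20] turn an accurate score into a sampler under a Lipschitz score and an LSI. Koehler, Heckett and Risteski [17] relate the parametric efficiency of score matching to isoperimetry. For sub-Gaussian laws with a Lipschitz score in fixed dimension $d$, Wibisono, Wu and Yang [29] obtain the squared-error rate $n^{-2/(d+4)}$, up to logarithms.

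Several results avoid an exponential cost through polynomial approximation. Gatmiry, Kelner and Lee [14] use the noise stability of scores to learn Gaussian mixtures in quasi-polynomial time. Bizeul and Klartag [5] learn Lipschitz functions from polynomially many samples under log-concave designs that admit polynomial approximation. The Gaussian approximation rate is now known for all strongly log-concave laws [13]. Our laws need not be log-concave, and our proofs do not approximate scores by polynomials.

We borrow three ideas for the upper bound. Hypercontractivity bounds the number of low eigenvalues [22]. Iterating the Poincaré inequality controls Appell polynomials (see, e.g., [3]). Langevin dynamics converts Wasserstein distance into relative entropy [6].

### 2.2 Conditional Independence Testing

The CRT is exact when the law of $X$ given $Z$ is known [8]. Berrett et al. [4] bound its excess Type I error by the total variation error of the generator. The diffusion-based tests [25, 30] rely on this type of bound.

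Minimax results are known for discrete variables [10] and for smooth distributions with low-dimensional $Z$ [23]. We are not aware of a published result that determines the dependence on dimension under isoperimetry.

Shah and Peters [26] prove hardness by hiding information in the fine digits of $Z$. We follow their strategy of imitating an alternative by a random null. Their null laws are very irregular, whereas ours must have a Lipschitz score and an LSI with dimension-free constants. Our construction uses the sign ambiguity of phase retrieval and a Lipschitz inverse in the manner of Balan and Zou [2].

## 3 Preliminaries

Let $W=(X,Y,Z)\in\mathbb R^D$ have law $P$ with density $p=e^{-V}$ and score $s=-\nabla V$. All three blocks have dimension at least one. We write

$$
\mathrm{FI}(\nu\|\mu)=\mathbb E_\nu\bigl|\nabla\log(d\nu/d\mu)\bigr|^2 .
$$

A law $\mu$ satisfies $\mathrm{LSI}(\Lambda)$ if $\mathrm{KL}(\nu\|\mu)\le\frac\Lambda2\mathrm{FI}(\nu\|\mu)$ for all $\nu$. Equivalently, $\mathrm{Ent}_\mu f^2\le2\Lambda\,\mathbb E_\mu|\nabla f|^2$ for all smooth $f$.

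**Assumption 1 (Smoothness).** $V$ is $C^2$ and $\|\nabla^2V\|_{\rm op}\le L$.

**Assumption 2 (Joint LSI).** $P$ satisfies $\mathrm{LSI}(\Lambda)$.

**Assumption 3 (Conditional LSI).** For every $z$, $p(x\mid z)$ satisfies $\mathrm{LSI}(\Lambda)$.

Let $\mathcal P(L,\Lambda)$ be the class of such laws. Assumption 3 is Assumption 10 of [25] with a uniform constant. We measure dependence by

$$
\Delta(P)=\mathrm{TV}\bigl(P,\;P_{X|Z}P_{Y|Z}P_Z\bigr).
$$

The problem is to test $\mathcal H_0:\Delta(P)=0$ against $\mathcal H_1:\Delta(P)\ge\varepsilon$ within $\mathcal P(L,\Lambda)$, from i.i.d. observations. Let $n^*$ be the least sample size at which some test has both errors at most $0.05$, uniformly over the class. By rescaling, $n^*$ depends on $L$ and $\Lambda$ only through $\kappa=L\Lambda$. For the upper bound we set $L=1$ and $\Lambda=\kappa\ge1$.

Let $\widetilde W=W+\sqrt t\,G$, where $G$ is an independent standard Gaussian. Its law is $P_t$ and its score is $s_t$. A tilde on a block denotes the corresponding block of $\widetilde W$.

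We use the following standard facts. See [1] for (F1)–(F3).

- **(F1)** $\mathrm{LSI}(\Lambda)$ implies $\mathrm{Var}f\le\Lambda\mathbb E|\nabla f|^2$ and sub-Gaussian concentration of Lipschitz functions. It also implies $W_2^2\le2\Lambda\,\mathrm{KL}\le\Lambda^2\,\mathrm{FI}$, where $W_2$ is the Wasserstein distance.
- **(F2)** An $a$-strongly convex potential gives $\mathrm{LSI}(1/a)$. LSI constants are preserved by products and add under convolution. An $a$-Lipschitz map multiplies them by at most $a^2$. A density factor in $[\frac12,\frac32]$ multiplies them by at most $3$.
- **(F3)** Under $\mathrm{LSI}(\Lambda)$, the Langevin semigroup $\mathsf P_T$ contracts relative entropy by $e^{-2T/\Lambda}$. Also $\|\mathsf P_Tf\|_2\le\|f\|_q$ for $q=1+e^{-2T/\Lambda}$.
- **(F4)** For two laws $P,R$ of a pair $(U,S)$, we have $\mathbb E_P\mathrm{TV}(P_{U|S},R_{U|S})\le2\,\mathrm{TV}(P,R)$. For any kernel $b$, we have $\Delta(P)\le2\,\mathbb E\,\mathrm{TV}(P_{X|Y,Z},b(\cdot|Z))$, and likewise with $X$ and $Y$ exchanged. Both follow from the triangle inequality.

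## 4 Methodology

The test has three stages, in the order used by [25]. The noise level and accuracy are

$$
t=c\,\varepsilon^2/k_*,\qquad \delta=c\,\varepsilon,
\tag{2}
$$

where $c>0$ depends only on $\kappa$.

### 4.1 Score-Based Generative Modeling

We subtract one held-out observation from the others and add Gaussian noise of variance $t$ to every coordinate. Theorem 1 supplies a finite family $\mathcal N$ of smoothed laws, which does not depend on the data. Let $s_Q$ be the score of $Q\in\mathcal N$. With independent random sign vectors $v_i\in\{\pm1\}^D$, we choose $\widehat Q\in\mathcal N$ to minimize the sliced score matching loss

$$
\widehat{\mathcal J}(Q)=\frac1n\sum_{i=1}^n\Bigl\{v_i^\top\nabla s_Q(\widetilde W_i)\,v_i+\tfrac12\bigl(v_i^\top s_Q(\widetilde W_i)\bigr)^2\Bigr\}.
\tag{3}
$$

### 4.2 Goodness-of-Fit Testing

A law $P'\in\mathcal P(1,\kappa)$ *fits* if $\mathrm{FI}(P'_t\|\widehat Q)\le2\delta^2$. Theorem 1 shows that the law of the centered data fits with high probability.

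### 4.3 Conditional Independence Testing

We reject when no conditionally independent law fits.

> **Algorithm 1.**
> 1. Center the data and add noise, with $t$ as in (2).
> 2. Compute $\widehat Q$ by minimizing (3) over $\mathcal N$.
> 3. Check whether some $P'\in\mathcal P(1,\kappa)$ with $\Delta(P')=0$ fits.
> 4. Accept $\mathcal H_0$ if one does, and reject otherwise.

Steps 2 and 3 are exhaustive searches. The test uses $L$, $\Lambda$ and $\varepsilon$, and no other information about $P$.

## 5 Theoretical Results

We first give the upper bound. In Theorems 1–3, $C$ depends only on $\kappa$.

**Theorem 1 (Error bound for the smoothed score).** *Let $t,\delta\in(0,\frac12]$ and $\ell=\log(D/(t\delta))$. Let $\mathcal M$ be the set of laws that satisfy Assumptions 1 and 2 with $(L,\Lambda)=(1,\kappa)$ and have $|\mathbb EW|\le10\sqrt{\kappa D}$. There is a set $\mathcal N\subset\{P_t:P\in\mathcal M\}$ with $|\mathcal N|\le\exp\exp(C\ell^3/t)$ such that*

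$$
\min_{Q\in\mathcal N}\mathrm{FI}(P_t\|Q)\le\delta^2\qquad\text{for every }P\in\mathcal M .
$$

*If $P\in\mathcal M$ and $n\ge\exp(C\ell^3/t)$, the minimizer of (3) satisfies $\mathrm{FI}(P_t\|\widehat Q)\le2\delta^2$ with probability at least $0.99$.*

*Sketch of proof.* Smoothed scores have dimension-free derivative bounds. They therefore have small entropy under any one log-Sobolev law. Langevin dynamics, run for constant time from such a law, moves a constant factor closer to its target and keeps an LSI. Repeating this covers the whole class. See Appendix B.

Noise added to $Z$ can create dependence. The next theorem gives a noise level at which null and alternative still cannot be confused.

**Theorem 2 (Stability of CI under noise).** *Let $P,P'\in\mathcal P(1,\kappa)$ with $\Delta(P')=0$, and let $0<t\le1/((2+2\kappa)k_*)$. Suppose that $Q$ satisfies $\mathrm{LSI}(2\kappa)$, and that $\mathrm{FI}(P_t\|Q)$ and $\mathrm{FI}(P'_t\|Q)$ are at most $2\delta^2$. Then*

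$$
\Delta(P)\le C\bigl(\delta+\sqrt{t\,k_*}\bigr).
$$

*Sketch of proof.* Each term of $k_*$ has its own argument. Smoothing moves $P$ by $O(t\sqrt D)$ in total variation. It loses $O(td_y)$ information about $Y$. Conditioning on $Y$ moves the posterior of $Z$ by $O(t\sqrt{d_y})$. Finally, the posterior of $Z$ is within $O(\sqrt{t^3d_z})$ of a Gaussian in $W_2$. See Appendix C.

**Theorem 3 (Type I and Type II error bounds).** *Let $\varepsilon\in(0,1]$. If $n\ge\exp\bigl(C\varepsilon^{-2}k_*\log^3(D/\varepsilon)\bigr)$, both errors of Algorithm 1 are at most $0.02$, uniformly over $\mathcal P(1,\kappa)$.*

*Proof.* By (F1) and Markov's inequality, the held-out point is within $10\sqrt{\kappa D}$ of the mean with probability $0.99$. The class and $\Delta$ are translation invariant. With (2) we have $\ell\le C\log(D/\varepsilon)$, so by Theorem 1 the true centered law fits with probability at least $0.98$.

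On this event a null is accepted. If an alternative were accepted, Theorem 2 would apply with $Q=\widehat Q$, which satisfies $\mathrm{LSI}(2\kappa)$ by (F2). It would give $\Delta(P)<\varepsilon$ for small $c$ in (2), a contradiction. ∎

We turn to lower bounds. The constants $C_0,c_0,\varepsilon_0,K_0>0$ below are universal. Let $\psi(u)=\max\{-1,\min\{u,1\}\}$.

**Theorem 4 (Hardness, already for scalar $X$).** *Let $k_1=\min\{d_y^{1/2},d_z^{1/3}\}\ge K_0$ and $d_x\ge1$. There is a law $P^*\in\mathcal P(C_0,C_0)$ with the following properties.*

1. *$X$ is standard Gaussian and independent of $Z$, and $\mathbb E[\sin(X_1)\,\psi(Y_1/2)]\ge2\varepsilon_0$. In particular, $\Delta(P^*)\ge\varepsilon_0$.*
2. *Every test from $n$ observations that has level $\alpha$ on the null laws of $\mathcal P(C_0,C_0)$ has power at $P^*$ at most*

$$
\alpha+C_0n^2\exp(-c_0k_1/\log k_1).
$$

*Sketch of proof.* One part of $Z$ approximately determines $Y$ up to a global sign. A small vector $u$, weakly correlated with $Y$, determines the sign. We let $X$ depend on $Y_1$ through a Lipschitz decoding of these two pieces. Under the alternative, $u$ is hidden. Under the null, $u$ is a random Lipschitz function of the rest of $Z$, whose values at the sample points look independent. See Appendix D.

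**Theorem 5 (Hardness when $X$ and $Y$ are both large).** *Let $k_2=\min\{d_x,d_y,\sqrt D\}\ge K_0$. Consider any test from $n$ observations with level $\alpha$ at $N(0,I_D)$. There is $P\in\mathcal P(C_0,C_0)$ with $\Delta(P)\ge\varepsilon_0$ at which its power is at most $\alpha+C_0n^2\exp(-c_0k_2/\log k_2)$.*

*Sketch of proof.* The same random function sets many weak correlations between coordinates of $X$ and $Y$. They average to zero. See Appendix D.

**Theorem 6 (Minimax exponent).** *Let $\kappa=L\Lambda\ge C_0^2$ and $0<\varepsilon\le\varepsilon_0$. For all $d_x,d_y,d_z\ge1$,*

$$
\frac{c\,k_*}{\log(2k_*)}-C'\;\le\;\log n^*\;\le\;C(\kappa)\,\frac{k_*}{\varepsilon^2}\,\log^3\frac D\varepsilon ,
$$

*where $c,C'>0$ are universal.*

*Proof.* The upper bound is Theorem 3. For the lower bound, note that $k_*\le k_1+k_2$. Indeed, if $k_2=d_x$, the last two terms of $k_*$ give $k_*\le d_x+k_1$. Otherwise the first two give $k_*\le k_2$. Apply Theorem 4 or Theorem 5 to whichever of $k_1,k_2$ is at least $k_*/2$. Bounded values of $k_*$ are absorbed in $C'$. ∎

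## 6 Consequences for Generative Tests

The table lists some cases of Theorem 6. The asymmetry between $X$ and $Y$ comes from Assumption 3.

| $d_x$ | $d_y$ | $d_z$ | order of $k_*$ |
|---|---|---|---|
| any | $1$ | any | $1$ |
| $1$ | any | $1$ | $1$ |
| $1$ | $d$ | $d$ | $d^{1/3}$ |
| $1$ | $d$ | $\ge d^{3/2}$ | $d^{1/2}$ |
| $d$ | $d$ | $d$ | $d^{1/2}$ |

**A learned CRT cannot match the oracle.** Take $d_x=1$. At $P^*$, the oracle CRT with statistic $\sum_i\sin(X_i)\psi(Y_{i1}/2)$ has power $0.95$ from a constant number of observations, by Hoeffding's inequality.

Now take any procedure that trains a generator, possibly checks its fit, and runs a CRT. Suppose it uses $n\le\exp(c_0k_1/(4\log k_1))$ observations in total, and rejects at $P^*$ with probability $0.95$. By Theorem 4, its Type I error at some null law of the class is at least $0.95-o(1)$ as $k_1\to\infty$.

That null law satisfies both analytic assumptions of [25]. This does not contradict their theorem, in which the model is parametric and the training size tends to infinity.

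**Generative modeling can be much easier than testing.** At a fixed noise level and accuracy, Theorem 1 learns the joint score from $\exp(O(\log^3D))$ samples. In the last three rows of the table, testing needs $\exp(d^{\Omega(1)})$ samples.

**Subset queries are hard.** The null laws in Theorem 4 satisfy $X_1\perp\!\!\!\perp Y_1\mid Z$, and $P^*$ violates this by a constant. So the lower bound also holds for a pair of scalars, when the other coordinates of $Y$ are observed but are not in the conditioning set. Here the assumptions are on the full vector. Constraint-based causal discovery makes queries of this form.

## 7 Conclusion and Future Work

Under Assumptions 1–3, with fixed large constants and a fixed small separation, CI testing has sample complexity $\exp(\widetilde\Theta(k_*))$. The assumptions reduce the cost of a high-dimensional $Z$ to quasi-polynomial when $Y$ is low-dimensional. In general they do not remove the curse of dimensionality, even for scalar $X$.

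Three questions remain. The logarithmic gap leaves open whether polynomially many samples suffice when $X$ and $Y$ are scalars. We have not determined the sharp dependence on $\kappa$ and $\varepsilon$. We also give no efficient algorithm.

---

# Appendix

## A. Notation

In Appendices B and C, the constants $C,c$ depend only on $\kappa$. In Appendix D they are universal. They may change from line to line.

For a tensor, $|\cdot|$ is the Euclidean norm of its entries. For a multilinear map, $\|\cdot\|_{\rm op}$ is the supremum over unit arguments. An unmarked $\|\cdot\|$ is an $L^2$ norm. The standard Gaussian density is $\varphi$. Functions such as $\sin$ act on vectors coordinatewise.

## B. Proof of Theorem 1

### B.1 Derivatives of the smoothed score

**Lemma B.1.** *For $P\in\mathcal M$, every unit vector $a$ and every $j\ge1$,*

$$
\bigl|\nabla^j\langle a,s_t\rangle\bigr|\le\sqrt{2t}\;j!\,(2/t)^{j/2}\quad\text{everywhere.}
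$$

*In particular, $s_t$ is $2$-Lipschitz and $|s_t(w)|\le C\sqrt D+2|w|$.*

*Proof.* The law $\pi_w$ of $W$ given $\widetilde W=w$ has a potential with Hessian at least $1/t-1\ge1/(2t)$. So its Poincaré constant is at most $2t$. Put $f=\langle a,s\rangle$. Then $\langle a,s_t(w)\rangle=\mathbb E_{\pi_w}f$ and $\mathrm{Var}_{\pi_w}f\le2t$.

The density of $\pi_{w+t\theta}$ with respect to $\pi_w$ is $e_\theta(v)=e^{\langle\theta,v\rangle}/\mathbb E_{\pi_w}e^{\langle\theta,\cdot\rangle}$. For a symmetric $j$-tensor $\mathsf T$, define the polynomial

$$
q(v)=\bigl\langle\mathsf T,\nabla_\theta^je_\theta(v)|_{\theta=0}\bigr\rangle .
$$

Since $\mathbb E_{\pi_w}\nabla_v^ie_\theta=\theta^{\otimes i}$, we have $\mathbb E_{\pi_w}\nabla^iq=0$ for $i<j$, and $\nabla^jq=j!\,\mathsf T$. Applying the Poincaré inequality $j$ times gives $\|q\|\le(2t)^{j/2}j!\,|\mathsf T|$. Hence

$$
t^j\bigl\langle\mathsf T,\nabla^j\langle a,s_t\rangle(w)\bigr\rangle=\mathrm{Cov}_{\pi_w}(f,q)\le\sqrt{2t}\,(2t)^{j/2}j!\,|\mathsf T| .
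$$

The last claim follows from $\mathbb E|s_t(\widetilde W)|^2\le\mathbb E|s(W)|^2\le D$ and $\mathbb E|\widetilde W|^2\le CD$. ∎

### B.2 Entropy under one reference law

**Lemma B.2.** *Let $\nu$ have a smooth positive density, satisfy $\mathrm{LSI}(\Lambda_1)$ with $\Lambda_1\le C$, and have second moment at most $CD$. Then $\{s_t:P\in\mathcal M\}$ can be partitioned into $\exp\exp(C\ell^3/t)$ sets of $L^2(\nu)$-diameter at most $\delta$.*

*Proof.* All norms are taken under $\nu$, and $\mathsf P_T$ is the Langevin semigroup of $\nu$. Put

$$
\delta_1=\delta/\sqrt D,\qquad J=\lceil\log_2(2/\delta_1)\rceil,\qquad\lambda=8J^2/t,\qquad M=2\lambda^{J/2}.
$$

*Step 1: some derivative has low energy.* Suppose two scores are more than $\delta$ apart. Some coordinate $f$ of their difference has $\|f\|>\delta_1$. By Lemma B.1, $|\nabla^jf|\le2(\lambda/4)^{j/2}$ for $1\le j\le J$. In particular $\|\nabla^Jf\|\le\delta_1\lambda^{J/2}$.

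So there is a first $j<J$ with $\|\nabla^{j+1}f\|^2\le\lambda\|\nabla^jf\|^2$. For this $j$, the tensor field $u=\nabla^jf$ has $\|u\|\ge\|f\|>\delta_1$. It is $M$-Lipschitz, and $\|u\|\le B:=C\sqrt D+M$.

Jensen's inequality for the spectral measure gives $\langle u,\mathsf P_Tu\rangle\ge e^{-\lambda T}\|u\|^2$. Therefore

$$
\|\mathsf P_Tu\|\ge4\eta,\qquad\eta:=\tfrac14\delta_1e^{-\lambda T}.
$$

*Step 2: discretization.* Partition the ball of radius $\rho=CDM/\eta$ into sets of diameter at most $\eta/(2M)$, and add its complement as one more set. The number $N$ of sets satisfies $\log N\le CD\log(DM/\eta)$.

Let $\Pi$ be conditional expectation on this partition. Since $\mathbb E_\nu|w|^4\le CD^2$, every $M$-Lipschitz $u$ has $\|u-\Pi u\|\le\eta$.

We have $\log\log N\le C\ell+\log T$. So we may choose $T=C\ell$ with $2e^{-2T/\Lambda_1}\le1/\log N$. Put $q=1+e^{-2T/\Lambda_1}$. Summing over the sets $E$ of the partition and using (F3),

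$$
\|\mathsf P_T\Pi\|_{\rm HS}^2=\sum_E\frac{\|\mathsf P_T\mathbf 1_E\|^2}{\nu(E)}\le\sum_E\nu(E)^{2/q-1}\le N^{2-2/q}\le e .
$$

*Step 3: finitely many measurements.* Let $\mathcal U$ be spanned by the right singular vectors of $\mathsf P_T\Pi$ with singular value above $\eta/B$. Then $\dim\mathcal U\le e(B/\eta)^2$. The operator is a contraction, and $\|\mathsf P_T\Pi u\|\ge3\eta$. Hence $\|\mathrm{proj}_{\mathcal U}u\|\ge2\eta$, where the projection acts entrywise.

Map each score to the projections on $\mathcal U$ of all its partial derivatives of order less than $J$. The image lies in a ball of radius $B\sqrt{JD}$ in dimension at most $JD^J\dim\mathcal U$. Scores more than $\delta$ apart have images at least $2\eta$ apart.

Partition this ball into sets of diameter $\eta$. The double logarithm of their number is at most

$$
C(J\log D+\log B+\lambda T)\le C\ell^3/t .\qquad∎
$$

### B.3 Covering the class

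**Lemma B.3.** *Let $\mathcal A\subset\{P_t:P\in\mathcal M\}$ have $W_2$-diameter at most $r$, where $\delta/8\le r\le C\sqrt D$. Then $\mathcal A$ can be partitioned into $\exp\exp(C\ell^3/t)$ sets of $W_2$-diameter at most $r/2$.*

*Proof.* Fix $\rho\in\mathcal A$. For $\pi\in\mathcal A$, let

$$
d\xi^\pi_u=s_\pi(\xi^\pi_u)\,du+\sqrt2\,dB_u,\qquad\xi_0\sim\rho .
$$

We use the same $\xi_0$ and the same Brownian motion for all $\pi$.

*Step 1: contraction.* Couple $\xi_0$ with $\xi'_0\sim\pi$, independently of the Brownian motion, so that $e=\xi_0'-\xi_0$ has $\mathbb E|e|^2\le r^2$. The process $\xi'_u=\xi^\pi_u+(1-u)e$ starts from $\pi$ and equals $\xi^\pi_1$ at time $1$. Its drift differs from $s_\pi(\xi'_u)$ by at most $3|e|$. Girsanov's theorem gives $\mathrm{KL}(\xi_1^\pi\|\pi)\le\frac94r^2$.

Since $\pi$ satisfies $\mathrm{LSI}(2\kappa)$, (F3) and (F1) give $W_2(\xi^\pi_\tau,\pi)\le r/16$ for some $\tau\le C$.

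*Step 2: discretization.* Let $\zeta^\pi_0,\dots,\zeta^\pi_m$ be the Euler scheme with step $h=\tau/m$. The drift is $2$-Lipschitz and bounded by $C\sqrt D+2|w|$. Gronwall's inequality therefore gives

$$
\|\zeta_i^\pi\|\le C\sqrt D,\qquad\|\zeta_m^\pi-\xi^\pi_\tau\|\le C\sqrt{hD}
$$

(see, e.g., [11]). For $m=\lceil CD/\delta^2\rceil$, the last quantity is at most $r/16$.

Each step applies a $(1+2h)$-Lipschitz map and adds Gaussian noise of variance $2h$. By (F2), all iterates satisfy $\mathrm{LSI}(e^{4\tau}(2\kappa+2\tau))$. So Lemma B.2 applies to their laws.

*Step 3: refinement.* Start with the single cell $\mathcal A$. At stage $i=0,\dots,m-1$, choose a member $\pi_0$ of each current cell. Split that cell by Lemma B.2, with $\nu$ the law of $\zeta_i^{\pi_0}$ and accuracy $\delta'=c\delta$.

Let $e_i$ be the supremum of $\|\zeta_i^\pi-\zeta_i^{\pi'}\|$ over pairs in a common cell after $i$ stages. Comparing both drifts with their values at $\zeta^{\pi_0}_i$ gives

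$$
e_0=0,\qquad e_{i+1}\le e_i+h(4e_i+\delta').
$$

Thus $e_m\le e^{4\tau}\delta'/4\le r/4$ for small $c$. Each final cell has diameter at most $4\cdot r/16+r/4=r/2$. Since $m\le e^{C\ell}$, the number of cells has the stated form. ∎

*Proof of Theorem 1.* The smoothed class has $W_2$-diameter at most $C\sqrt D$. After $C\ell$ applications of Lemma B.3, all cells have diameter at most $\delta/8$.

Split each cell once more by Lemma B.2, with $\nu$ one of its members and accuracy $\delta/2$. The difference of two scores is $4$-Lipschitz. So any $\pi,\pi'$ in a common cell satisfy

$$
\|s_\pi-s_{\pi'}\|_{L^2(\pi)}\le\delta/2+4\cdot\delta/8=\delta .
$$

Let $\mathcal N$ contain one member of each cell.

By integration by parts, $\mathbb E\widehat{\mathcal J}(Q)=\frac12\mathrm{FI}(P_t\|Q)$ plus a constant that does not depend on $Q$. Each summand of (3) is bounded by $CD^2+CD|\widetilde W_i|^2$, so it has sub-exponential norm at most $CD^2$.

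Let $n\ge CD^4\delta^{-4}\log(2|\mathcal N|)$. Bernstein's inequality [28] and a union bound give $\max_Q|\widehat{\mathcal J}(Q)-\mathbb E\widehat{\mathcal J}(Q)|\le\delta^2/4$ with probability $0.99$. On this event $\mathrm{FI}(P_t\|\widehat Q)\le2\delta^2$. ∎

## C. Proof of Theorem 2

**Lemma C.1.** *Let $(U,S)$ satisfy $\mathrm{LSI}(\kappa)$ and have a $C^2$ potential $V$ with $\|\nabla^2V\|_{\rm op}\le L_0\le1+\kappa$. Let $t\le1/(2L_0)$, $d_u=\dim U$ and $\bar u=\mathbb EU$. Write $\pi_{u,y}$ for the law of $S$ given $U=u$ and $\widetilde S=y$. Then:*

1. $\mathrm{TV}\bigl((U,S),(\widetilde U,S)\bigr)\le Ct\sqrt{d_u}$.
2. *Each $\pi_{u,y}$ satisfies $\mathrm{LSI}(2t)$, and $W_2(\pi_{u,y},\pi_{\bar u,y})\le2tL_0|u-\bar u|$.*
3. $\mathbb E\,\mathrm{TV}(P_{U|S},P_{U|\widetilde S})\le C\sqrt{td_u}$.

*Part 1 also holds when $S$ is empty.*

*Proof.* (1) The heat equation and the $L^1$ contractivity of convolution bound the distance by

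$$
\tfrac t4\|\Delta_up\|_{L^1}=\tfrac t4\,\mathbb E\bigl||\nabla_uV|^2-\Delta_uV\bigr| .
$$

Bochner's identity in the variable $u$ gives

$$
\mathbb E\bigl(|\nabla_uV|^2-\Delta_uV\bigr)^2=\mathbb E|\nabla_u^2V|^2+\mathbb E\langle\nabla_u^2V\,\nabla_uV,\nabla_uV\rangle\le2L_0^2d_u ,
$$

because $\mathbb E|\nabla_uV|^2=\mathbb E\Delta_uV\le L_0d_u$.

(2) The potential of $\pi_{u,y}$ has Hessian at least $1/(2t)$. Also $\mathrm{FI}(\pi_{u,y}\|\pi_{\bar u,y})\le L_0^2|u-\bar u|^2$. Apply (F2) and (F1).

(3) The noise is independent of $(U,S)$. Hence

$$
\mathbb E\,\mathrm{KL}(P_{U|S}\|P_{U|\widetilde S})=I(U;S\mid\widetilde S)\le\mathbb E\,\mathrm{KL}(\pi_{U,\widetilde S}\|\pi_{\bar u,\widetilde S})\le tL_0^2\kappa d_u .
$$

Apply Pinsker's inequality. ∎

*Proof of Theorem 2.* Put $\eta=\delta+\sqrt{tk_*}$, and note that $tk_*\le1$. Primes denote variables under $P'$. The LSI for $Q$ and Pinsker's inequality give

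$$
\mathrm{TV}(P_t,Q)\le\sqrt\kappa\,\delta,\qquad\mathrm{TV}(P'_t,Q)\le\sqrt\kappa\,\delta .
\tag{4}
$$

**Case $k_*=\sqrt D$.** Lemma C.1(1) with $U=W$ gives $\mathrm{TV}(P,P')\le C(\delta+t\sqrt D)\le C\eta$. By (F4), $\Delta(P)\le4\,\mathrm{TV}(P,P')$.

**A common step for the other cases.** Let $U=Y$ if $k_*=d_y$, and $U=X$ otherwise. Let $S$ consist of the other two blocks. Then $d_u\le k_*$.

Lemma C.1(1) and (4) put the law of $(U,\widetilde S)$ within $C\eta$ of $Q$ in total variation. Combining this with (F4) and Lemma C.1(3),

$$
\mathbb E\,\mathrm{TV}\bigl(P_{U|S}(\cdot|S),\,Q_{U|S}(\cdot|\widetilde S)\bigr)\le C\eta .
$$

The same holds for $P'$, for which $P'_{U|S}=P'_{U|Z}$.

Take any coupling of $(W,\widetilde W)$ and $(W',\widetilde W')$ with $\mathbb P(\widetilde W\ne\widetilde W')\le2\sqrt\kappa\,\delta$. Such couplings exist by (4). Then

$$
\mathbb E\,\mathrm{TV}\bigl(P_{U|S}(\cdot|S),\,P'_{U|Z}(\cdot|Z')\bigr)\le C\eta .
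\tag{5}
$$

In the next two cases we find a kernel $b$ such that

$$
\mathbb E\,\mathrm{TV}\bigl(P'_{U|Z}(\cdot|Z'),\,b(\cdot|\widetilde Z')\bigr)\le C\eta .
\tag{6}
$$

This suffices. Indeed, (5) and (6) give $\mathbb E\,\mathrm{TV}(P_{U|S}(\cdot|S),b(\cdot|\widetilde Z))\le C\eta$. Averaging $b$ over the noise in $\widetilde Z$ gives a kernel of $Z$ with the same bound. Then (F4) gives $\Delta(P)\le C\eta$.

**Case $k_*=d_y$.** Under $P'$, the law of $X$ given $(Y,Z)$ is $p'(x|z)$, which has Poincaré constant at most $\kappa$. The potential of the marginal $(Y',Z')$ has Hessian

$$
\mathbb E\bigl[\nabla^2_{(y,z)}V'\mid y,z\bigr]-\mathrm{Cov}\bigl(\nabla_{(y,z)}V'\mid y,z\bigr),
$$

whose norm is at most $1+\kappa$. This marginal inherits $\mathrm{LSI}(\kappa)$. Lemma C.1(3), applied to it, gives (6) with $b=P'_{Y|\widetilde Z}$.

**Case $k_*=d_x+d_y^{1/2}$.** Put $\sigma(x,z)=\nabla_x\log p'(x|z)$. Under the null this equals $-\nabla_xV'(x,y,z)$, so it is $1$-Lipschitz in $z$. Assumption 3 and Pinsker's inequality give

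$$
\mathrm{TV}\bigl(p'(\cdot|z),p'(\cdot|z'')\bigr)^2\le\frac\kappa4\,\mathbb E_{x\sim p'(\cdot|z)}|\sigma(x,z)-\sigma(x,z'')|^2 .
\tag{7}
$$

Apply Lemma C.1(2) to $P'$ with the blocks $(X,Y)$ and $Z$. Draw $Z''$ from $\pi_{(\bar x,\bar y),\widetilde Z'}$, independently of everything else given $\widetilde Z'$.

Given $(X',Y',\widetilde Z')$, the variables $Z'$ and $Z''$ are independent, and both have Poincaré constant at most $2t$. So each of $\sigma(X',Z')$ and $\sigma(X',Z'')$ has total conditional variance at most $2td_x$. Their conditional means differ by at most $2t|(X',Y')-(\bar x,\bar y)|$. Therefore

$$
\mathbb E|\sigma(X',Z')-\sigma(X',Z'')|^2\le4td_x+4t^2\kappa(d_x+d_y)\le Ctk_* .
$$

By (7) and convexity, (6) holds with $b(\cdot|\widetilde Z')=\mathbb E[p'(\cdot|Z'')\mid\widetilde Z']$.

**Case $k_*=d_x+d_z^{1/3}$.** We choose the coupling in (5) so that $Z$ and $Z'$ are close. Let $m(w)=w_z+t\,[s_t(w)]_z$, where the subscript selects the $z$-block.

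Given $\widetilde W=w$, the law of $Z$ has score $-(z-w_z)/t-\mathbb E[\nabla_zV\mid Z=z,\widetilde W=w]$. The Gaussian $N(m(w),tI)$ has score $-(z-w_z)/t-\mathbb E[\nabla_zV\mid\widetilde W=w]$. Their relative Fisher information is thus at most

$$
\mathrm{tr}\,\mathrm{Cov}(\nabla_zV\mid\widetilde W=w)\le2td_z ,
$$

by the Poincaré inequality for the posterior. By (F1) for the Gaussian,

$$
W_2^2\bigl(P_{Z|\widetilde W=w},\,N(m(w),tI)\bigr)\le2t^3d_z .
\tag{8}
$$

The same holds for $P'$, with its own mean function $m'$.

Couple $\widetilde W$ and $\widetilde W'$ maximally. Given them, use (8) to couple $Z$ with $m(\widetilde W)+\sqrt t\,G'$, and $Z'$ with $m'(\widetilde W')+\sqrt t\,G'$, for one common Gaussian $G'$. Draw the remaining blocks from their conditional laws.

On the event $\widetilde W=\widetilde W'$,

$$
|m-m'|\le t\,|s_t-s_Q|(\widetilde W)+t\,|s'_t-s_Q|(\widetilde W').
$$

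Hence

$$
\mathbb E\bigl[|Z-Z'|\,;\ \widetilde W=\widetilde W'\bigr]\le2\sqrt{2t^3d_z}+3t\delta\le C\eta .
$$

By (7), $\mathrm{TV}(p'(\cdot|Z),p'(\cdot|Z'))\le\frac{\sqrt\kappa}2|Z-Z'|$. We may therefore replace $Z'$ by $Z$ in (5), and (F4) gives $\Delta(P)\le C\eta$. ∎

## D. Proofs of Theorems 4 and 5

### D.1 Two tools

The first lemma is a form of the two-scale criterion [15, 21, 24].

**Lemma D.1.** *Let $U$ satisfy $\mathrm{LSI}(\Lambda_1)$. Let $S$ have a smooth positive conditional density $q(\cdot|u)$ that satisfies $\mathrm{LSI}(\Lambda_2)$ for every $u$, with $\|\nabla_u\nabla_s\log q\|_{\rm op}\le B$. Then $(U,S)$ satisfies $\mathrm{LSI}\bigl(\Lambda_2+2\Lambda_1(1+B^2\Lambda_2^2)\bigr)$.*

*Proof.* Let $\bar f(u)^2=\mathbb E_qf^2$. Then $\mathrm{Ent}f^2=\mathbb E\,\mathrm{Ent}_qf^2+\mathrm{Ent}\bar f^2$, and

$$
2\bar f\,\nabla\bar f=2\,\mathbb E_q[f\nabla_uf]+\mathrm{Cov}_q(f^2,\nabla_u\log q).
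$$

The map $\nabla_u\log q$ is $B$-Lipschitz in $s$. By (F1), the covariance has norm at most

$$
\bar f^2B\,W_2(f^2q/\bar f^2,q)\le2B\Lambda_2\,\bar f\,\|\nabla_sf\|_{L^2(q)} .
$$

So $|\nabla\bar f|\le\|\nabla_uf\|_{L^2(q)}+B\Lambda_2\|\nabla_sf\|_{L^2(q)}$. Apply the two inequalities to the two entropy terms. ∎

From now on $K$ is a large integer and $\beta=\exp(-cK/\log K)$. For $w\in\mathbb R^d$, put $\theta_d(w)=w/\sqrt{d+|w|^2}$. Then

$$
|\theta_d|\le1,\qquad\|\nabla\theta_d\|_{\rm op}\le d^{-1/2},\qquad\|\nabla^2\theta_d\|_{\rm op}\le C/d .
$$

**Lemma D.2 (A Lipschitz map that looks like noise).** *Let $r\in\{K,K^2\}$ and $d=rK$. There is a random smooth map $g:\mathbb R^d\to\mathbb R^r$ such that, everywhere,*

$$
\|\nabla g\|_{\rm op}\le1,\qquad\|\nabla^2g\|_{\rm op}\le r^{-1/2}.
\tag{9}
$$

*Moreover, let $H_i\sim N(0,I_d)$ and $\Gamma_i\sim N(0,I_r/K)$ be independent of each other and of $g$. Then for every $n$,*

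$$
\mathrm{TV}\bigl((H_i,g(H_i))_{i\le n},\ (H_i,\Gamma_i)_{i\le n}\bigr)\le Cn^2\beta .
\tag{10}
$$

*Proof.* Let $\Phi:\mathbb R^d\to\mathbb R^r$ have independent coordinates, each a centered Gaussian field with covariance $e^{-|u-u'|^2/2}$. Put $k=c_1K/\log K$ and

$$
g(w)=K^{-1/2}\,\Phi\bigl(\sqrt k\,\theta_d(w)\bigr).
$$

Consider the processes $\langle a,\nabla\Phi(u)[b]\rangle$ and $\langle a,\nabla^2\Phi(u)[b,b']\rangle$, indexed by $|u|\le\sqrt K$ and unit vectors $a,b,b'$. Their variances are at most $3$. Their canonical metrics are $C$-Lipschitz in the index, which has dimension at most $4d$. Their covering numbers at scale $\epsilon\le4$ are thus at most $(C\sqrt K/\epsilon)^{4d}$.

By Dudley's bound and Gaussian concentration [7, 19], both suprema are at most $C\sqrt{d\log K}$, except with probability $2e^{-d}$. On this event the chain rule gives

$$
\|\nabla g\|_{\rm op}\le C\sqrt{c_1},\qquad\|\nabla^2g\|_{\rm op}\le C\sqrt{c_1k/d}.
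$$

So (9) holds for small $c_1$. We condition on this event, which changes any total variation distance by at most $2e^{-d}$.

It remains to prove (10) for the unconditioned field. Except with probability $Cn^2e^{-cd}$, we have $|\theta_d(H_i)-\theta_d(H_j)|^2\ge\frac12$ for all $i\ne j$. Given such points, each coordinate of $(\sqrt K\,g(H_i))_i$ is $N(0,\Sigma)$, with unit diagonal and $|\Sigma-I|\le ne^{-k/4}$.

If $ne^{-k/4}>\frac12$, (10) is trivial. Otherwise the relative entropy with respect to independent values is at most $\frac r2|\Sigma-I|^2$. Pinsker's inequality and $r\le K^2$ finish the proof. ∎

We use (9) through the chain rule, as follows.

> **(R)** If $f(v,u)$ has Hessian norm at most $C$ and $|\nabla_uf|\le C\sqrt r$, then $f(v,g(w))$ has Hessian norm at most $C$.

In both constructions, unused coordinates are independent standard Gaussians.

### D.2 Proof of Theorem 4

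Take $K=\lfloor k_1/2\rfloor$, $r=K^2$ and $d=K^3$. The variables in use are $X\in\mathbb R$, $Y\in\mathbb R^r$ and $Z=(A,H)$, where $A\in\mathbb R^m$ with $m=O(r)$ and $H\in\mathbb R^d$. They fit in the given dimensions when $K$ is large. We write $\theta=\theta_r(y)$.

We define three kernels, which depend on a vector $u\in\mathbb R^r$.

**Step 1: $Y$ is weakly correlated with $u$.** Let

$$
q_1(y|u)=\prod_{j=1}^r\varphi(y_j)\bigl(1+\tfrac12\sin y_j\sin u_j\bigr).
$$

It satisfies $\mathrm{LSI}(3)$ by (F2). Its logarithm has a block-diagonal Hessian of norm at most $C$, and $|\nabla_u\log q_1|\le\sqrt r$.

**Step 2: $A$ encodes $Y$ up to sign.** By [9, Theorem 2.3], for some $m\le Cr$ there is a linear map $\mathcal L$ from $r\times r$ matrices to $\mathbb R^m$ with

$$
\tfrac12|M|\le|\mathcal LM|\le2|M|\qquad\text{whenever }\operatorname{rank}M\le2 .
$$

Put $\Psi(y)=\sqrt r\,\mathcal L(\theta\theta^\top)$. This map is even. The directional derivatives of $\theta\theta^\top$ of order one and two are sums of at most four rank-one matrices. Hence

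$$
|\Psi|\le2\sqrt r,\qquad\|\nabla\Psi\|_{\rm op}\le4,\qquad\|\nabla^2\Psi\|_{\rm op}\le C/\sqrt r .
$$

Let $\lambda\ge2$ be a universal constant, chosen in Step 5, and let $\rho=C_2\lambda\sqrt r$. Let $\chi(a)=a\,\phi(|a|^2/\rho^2)$, where $\phi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Then $|\chi|\le2\rho$, $\|\nabla\chi\|_{\rm op}\le C$ and $\|\nabla^2\chi\|_{\rm op}\le C/\rho$. Define

$$
q_2(a|y)\propto\exp\bigl(-\tfrac12|a|^2+\lambda\langle\chi(a),\Psi(y)\rangle\bigr).
$$

For large $C_2$, the potential is $\frac12$-strongly convex in $a$, and its minimum is at $\lambda\Psi(y)$. So $q_2$ satisfies $\mathrm{LSI}(2)$. Integration by parts gives

$$
\mathbb E\bigl[|A-\lambda\Psi(y)|^2\mid Y=y\bigr]\le2m .
\tag{11}
$$

The exponent has Hessian norm at most $C\lambda^2$ in $(a,y)$. The Hessian of the log-normalizer is the mean of the $y$-Hessian of the exponent plus the covariance of its $y$-gradient. By (F1), it too has norm at most $C\lambda^2$.

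**Step 3: a Lipschitz decoder.** The map $\mathcal L(\theta\theta^\top)\mapsto\theta\theta^\top$ is $2$-Lipschitz. Extend it to a $2$-Lipschitz map on $\mathbb R^m$ by Kirszbraun's theorem [12], and project the values on the unit ball of matrices. Evaluating this at $a/(\lambda\sqrt r)$ defines a matrix $M(a)$.

Then $|M|\le1$, and $M$ is $r^{-1/2}$-Lipschitz. By (11), the error $E=M(A)-\theta\theta^\top$ satisfies

$$
\mathbb E[|E|^2\mid Y]\le C_3/\lambda^2 ,
\tag{12}
$$

where $C_3$ does not depend on $\lambda$.

Let $Y$ be standard Gaussian for the moment. Some column $j$ of $E$ has $\mathbb E|\sqrt r\,Ee_j|^2\le C_3/\lambda^2$. We relabel coordinates so that $j=1$.

Let $\Pi$ be the projection on the unit ball of $\mathbb R^r$, and set

$$
F_0(a,u)=\bigl\langle\Pi\bigl(\sqrt r\,M(a)e_1\bigr),\ \Pi\bigl(M(a)\sin u\bigr)\bigr\rangle .
$$

Since $|\sin u|\le\sqrt r$, this function is $3$-Lipschitz. It is bounded by $1$ and odd in $u$.

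By Lasry–Lions regularization [18], for any $\zeta>0$ a bounded $3$-Lipschitz function is uniformly within $\zeta$ of a $3$-Lipschitz function whose gradient is $(C/\zeta)$-Lipschitz, in any dimension. We apply this, mollify, and take the odd part in $u$. For $\zeta\le1$ we obtain a smooth function $F$, odd in $u$, with

$$
|F-F_0|\le\zeta,\qquad|\nabla F|\le3,\qquad\|\nabla^2F\|_{\rm op}\le C/\zeta .
$$

The universal constant $\zeta$ is chosen in Step 5. Define

$$
q_3(x|a,u)=\varphi(x)\bigl(1+\tfrac14F(a,u)\sin x\bigr).
$$

It satisfies $\mathrm{LSI}(3)$. Its logarithm has bounded Hessian and bounded $u$-gradient.

**Step 4: the null laws and the alternative.** In both cases, draw $H\sim N(0,I_d)$, and then $Y$, $A$, $X$ from $q_1$, $q_2$, $q_3$.

- The null law $P_g$ uses $u=g(H)$, with $g$ from Lemma D.2.
- The alternative $P^*$ uses $u=\Gamma$, where $\Gamma\sim N(0,I_r/K)$ is independent of $H$ and is not observed.

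Under $P_g$, the law of $X$ given $(Y,Z)$ is $q_3(\cdot|A,g(H))$. So $X\perp\!\!\!\perp Y\mid Z$, and Assumption 3 holds with constant $3$. By (R), each conditional log-density has bounded Hessian. This gives Assumption 1, and three applications of Lemma D.1 give Assumption 2.

Under $P^*$, Lemma D.1 gives an LSI for $(\Gamma,H,Y,A,X)$, and the marginal inherits it. To check smoothness, write $v=(x,y,a)$ and $f(v,u)=\log(q_1q_2q_3)$. Given $v$, the potential of $\Gamma$ has Hessian at least $K-C\ge1$. By (F1),

$$
\nabla^2\log p^*(v)=\mathbb E[\nabla_v^2f\mid v]+\mathrm{Cov}(\nabla_vf\mid v)
$$

has norm at most $C$.

The law of $(\Gamma,Y)$ is invariant under a change of sign of both, and $q_2$ is even in $y$. So $(\Gamma,A)$ and $(-\Gamma,A)$ have the same law, and $\mathbb E[F(A,\Gamma)\mid A]=0$. Therefore $X$ is standard Gaussian and independent of $Z$ under $P^*$. In particular Assumption 3 holds.

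All these laws thus belong to $\mathcal P(C_0,C_0)$.

**Step 5: dependence under $P^*$.** Under $P^*$, the vector $Y$ is standard Gaussian. Given $(Y,A)$, the coordinates of $\Gamma$ are independent, with

$$
|\mathbb E[\sin\Gamma_j\mid Y,A]|\le\frac1{2K},\qquad\mathbb E[\sin^2\Gamma_j\mid Y,A]\le\frac3{2K}.
$$

Since $r=K^2$, it follows that

$$
\mathbb E\bigl[|E\sin\Gamma|^2\mid Y,A\bigr]\le|E|^2\Bigl(\frac r{4K^2}+\frac3{2K}\Bigr)\le2|E|^2 .
$$

Replacing $M(A)$ by $\theta\theta^\top$ in $F_0(A,\Gamma)$ gives

$$
F_1=\psi\bigl(\sqrt r\,\theta_1|\theta|\bigr)\;\psi\bigl(|\theta|\,\langle\theta,\sin\Gamma\rangle\bigr),
$$

where $\theta_1$ is the first coordinate of $\theta$. By (12) and the choice of column,

$$
\mathbb E|F_0(A,\Gamma)-F_1|\le3\sqrt{C_3}/\lambda .
$$

The variables $Y_j\sin\Gamma_j$ are i.i.d. Their variance is $O(1/K)$, and their mean is

$$
\tfrac12\,\mathbb E[Y_1\sin Y_1]\;\mathbb E\sin^2\Gamma_1=\frac{1+o(1)}{2\sqrt e\,K}.
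$$

As $K\to\infty$, we thus have $r^{-1/2}\langle Y,\sin\Gamma\rangle\to1/(2\sqrt e)$ and $|Y|^2/r\to1$ in probability. It follows that

$$
\mathbb E\bigl[F_1\,\psi(Y_1/2)\bigr]\longrightarrow b_0:=\frac{\mathbb E\,\psi(Y_1/2)^2}{4\sqrt e}>0 .
$$

Choose $\lambda$ so that $3\sqrt{C_3}/\lambda\le b_0/4$, and take $\zeta=b_0/4$. For $K$ large, $\mathbb E[F(A,\Gamma)\psi(Y_1/2)]\ge b_0/4$. Therefore

$$
\mathbb E\bigl[\sin X\,\psi(Y_1/2)\bigr]=\tfrac14\,\mathbb E\sin^2X\cdot\mathbb E\bigl[F(A,\Gamma)\,\psi(Y_1/2)\bigr]\ge2\varepsilon_0
$$

for a universal $\varepsilon_0>0$.

Under $P^*_{X|Z}P^*_{Y|Z}P^*_Z$, the variable $X$ is Gaussian and independent of $Y$, so this expectation is zero. Hence $\Delta(P^*)\ge\varepsilon_0$. This proves part 1.

**Step 6: indistinguishability.** Both samples are produced from the pairs $(H_i,u_i)$ by the same kernel. By (10),

$$
\mathrm{TV}\bigl(\mathbb E_gP_g^{\otimes n},\,(P^*)^{\otimes n}\bigr)\le Cn^2\beta .
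$$

A test of level $\alpha$ rejects with probability at most $\alpha$ under the mixture. This proves part 2. ∎

### D.3 Proof of Theorem 5

Take $K=\lfloor k_2/3\rfloor$, $r=K$ and $d=K^2$. Let $X^\circ$ and $Y^\circ$ be the first $K$ coordinates of $X$ and $Y$. The largest of the three blocks has at least $D/3\ge K+K^2$ coordinates. Let $H$ be $d$ of its coordinates, disjoint from $X^\circ$ and $Y^\circ$.

Let $P_g$ be the law with density

$$
\prod_{j=1}^K\bigl(1+\tfrac12\sin x_j\,\sin y_j\,\sin g_j(H)\bigr)
$$

with respect to $\gamma=N(0,I_D)$.

Assumption 1 follows from (R). Given $H$, the pairs $(X_j,Y_j)$ are independent and satisfy $\mathrm{LSI}(3)$, so Lemma D.1 gives Assumption 2.

Integrating out $Y^\circ$ or $X^\circ$ shows that $(X,Z)$ and $(Y,Z)$ are standard Gaussian. So Assumption 3 holds, and

$$
\Delta(P_g)=\mathrm{TV}(P_g,\gamma)=\mathbb E_H\,T(g(H)).
$$

Here $T(u)\in[0,1]$ is the total variation distance between the law of $(X^\circ,Y^\circ)$ given $g(H)=u$ and the standard Gaussian.

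For $|a|\le\frac12$ we have $\sqrt{1+a}\le1+a/2-ca^2$. The Hellinger affinity of these two laws is therefore at most $\exp(-c\sum_j\sin^2u_j)$, and

$$
T(u)\ge1-\exp\Bigl(-c\sum_j\sin^2u_j\Bigr).
$$

Since $\sum_j\sin^2\Gamma_j\to1$ in probability, $\mathbb ET(\Gamma)\ge2\varepsilon_0$ for large $K$, after decreasing $\varepsilon_0$ if necessary.

By (10) with $n=1$ and $n=2$, the random variable $\Delta(P_g)$ has mean within $C\beta$ of $\mathbb ET(\Gamma)$, and variance at most $C\beta$. By Chebyshev's inequality, $\Delta(P_g)\ge\varepsilon_0$ except with probability $C\beta$.

Replacing $g(H)$ by an independent $\Gamma$ and averaging gives exactly $\gamma$. So (10) yields

$$
\mathrm{TV}\bigl(\mathbb E_gP_g^{\otimes n},\,\gamma^{\otimes n}\bigr)\le Cn^2\beta .
$$

Conditioning on $\Delta(P_g)\ge\varepsilon_0$ changes the mixture by at most $C\beta$. The average power over these alternatives is thus at most $\alpha+Cn^2\beta$, and one of them has power no larger than this. ∎
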